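# Two Regimes Suffice: The Long-Run Dynamics of Value-Weighted Digital Twin Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Actor-Simulator of Zheng, Xie, Ryzhov and Choy calibrates a digital twin by running the experiment with the largest value-weighted Fisher information score. Its analysis assumes that the resulting data are stationary. We ask what the rule actually does in the long run. With one operating regime, the shape of the information matrix always converges. With two regimes chosen by a fair coin, the rule is universal. Every nowhere vanishing smooth vector field on a closed manifold, slowed by a constant factor, is realized by a twin whose experiments almost surely track one of its orbits in logarithmic time. The twin is correctly specified, and its weights can be arbitrarily close to constant. For vector fields with finitely many zeros, we determine the exact number of regimes needed. We also give a sharp efficiency guarantee and a modified rule that restores convergence.

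## 1 Introduction

This study concerns the data that a digital twin collects for its own calibration. When physical experiments are expensive, it is natural to let the twin choose them. In the Actor-Simulator (Zheng et al., 2025), the experiment in state $s$ maximizes

$$
\hat w(s,a)\,\mathrm{Tr}\big(\mathcal I(\hat\beta_n;s,a)\,M_n^{-1}\big),\qquad 
\hat w(s,a)=2\Big(1+\log\mathbb E\big[e^{V(s')^2}\mid s,a\big]\Big). \tag{1}
$$

Here $\mathcal I$ is the Fisher information of one transition, $M_n$ is the average observed information, and $V$ is the value function of the current policy in the twin. The weight $\hat w$ is what ties calibration to control.

The derivation of (1) and its convergence theory assume a stationary, ergodic trajectory. However, (1) itself generates the trajectory. Do the experiments settle down to any limiting design?

There is good reason to expect that they do. Without states, (1) is a cost-weighted version of the algorithm of Wynn (1970), and it climbs a concave objective. With independent random states and no weights, it again climbs a concave objective. We show that combining these two features permits essentially arbitrary dynamics.

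Our contributions are the following.

1. We prove that two regimes suffice for periodic, quasiperiodic and chaotic calibration. The result holds almost surely for the stochastic algorithm, after any pilot design (Theorem 2).
2. We find the least number of regimes that realizes a given flow. It is one plus the largest geometric multiplicity of an eigenvalue at a rest point, or two if there is no rest point (Theorem 3).
3. We show that the unweighted greedy rule is also universal when actions influence the next regime (Theorem 4).
4. For independent regimes and weights varying by a factor $K$, we prove that the long-run D-efficiency is at least $1/K$. A single run can sweep almost all of $[1/K,1]$ infinitely often (Theorems 1 and 6).
5. We give a balanced rule that keeps the weights and converges to the optimum of an explicit design problem (Theorem 5).

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 gives the construction, and Section 5 states the main results. Section 6 works out an example, and Section 7 concludes. Proofs are in the appendices.

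## 2 Related Work

**Greedy Sequential Design.** Adaptive versions of Wynn's algorithm were shown to converge by Pronzato (2010) and Freise et al. (2021). Li and Zhao (2024) obtain limiting frequencies and asymptotic normality for a broad class of greedy criteria. Kujala (2016) proves asymptotic D-optimality, per unit cost, for the rule that maximizes information gain divided by cost. The convergence statements in Theorem 1 are simple counterparts of these results and serve as our baseline. In these works, the experimenter chooses from one fixed menu. Our results show that Kujala's convergence phenomenon does not survive a second, randomly offered menu.

**Design in Dynamical Systems.** Blanke and Lelarge (2022) study one-step-ahead design for linear systems, and Mutný et al. (2023) optimize designs over policies of a known Markov chain. Choy and Xie (2026) extend the Actor-Simulator with a different exploration criterion, assuming independent, identically distributed trajectories under each collection policy. Inference from adaptive data commonly relies on stability conditions (Lai and Wei, 1982; Guo and Xu, 2026). We know of no earlier characterization of the dynamics that a greedy design rule can generate.

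**Cycles and Universality.** Cycles in logarithmic time go back to Shapley (1964). Recent examples for Monte Carlo policy iteration are due to Chen (2026) and Oliviers and Vinnicombe (2026). Universality theorems are known for excess demand (Debreu, 1974, following Sonnenschein and Mantel), competing species (Smale, 1976), and learning in games (Andrade et al., 2021).

We borrow three ideas from these areas and from dynamical systems. Our lower bound adapts the "symmetric plus low rank" structure of household demand found by Browning and Chiappori (1998). Lemma 2 is a variant of the embedding theorem of Takens (1981). The last step of Lemma 4 is the shadowing argument of Hirsch and Benaïm (see Benaïm, 1999).

## 3 Overview and Problem Description

### 3.1 Regime Models

We consider systems whose transition law depends on the state only through a finite label, called the regime.

**Definition 1.** A *regime model* consists of regimes $\mathcal C=\{0,\dots,m-1\}$, a compact action set $\mathcal A$ in Euclidean space, and three continuous functions: positive definite $d\times d$ matrices $\mathcal I(c,a)$, weights $w(c,a)>0$, and transition probabilities $p(c'\mid c,a)$.

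The first $n_0\ge1$ actions form an arbitrary deterministic *pilot*. For $n\ge n_0$,

$$
a_n\in\operatorname*{argmax}_{a\in\mathcal A}\,w(c_n,a)\,\mathrm{Tr}\big(\mathcal I(c_n,a)M_n^{-1}\big),\qquad M_n=\frac1n\sum_{i<n}\mathcal I(c_i,a_i). \tag{2}
$$

Ties are broken lexicographically. We write $\mathcal J=w\mathcal I$ and call $\max_{c,a,a'}w(c,a)/w(c,a')$ the *weight ratio*. The regimes are *exogenous* if they are drawn independently from a fixed law $p$, whatever the actions.

### 3.2 Regime Models as Digital Twins

Although the weight in (1) has a special form, this form imposes no restriction.

**Lemma 1.** *For every regime model and discount factor $\gamma\in(0,1)$, there is a correctly specified parametric Markov decision process, with compact state space and bounded nonnegative rewards, in which (1) selects exactly the actions (2). This holds whatever the current estimate and policy. Given the regimes and actions, the unconstrained maximum likelihood estimator satisfies*
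$$\sqrt n(\tilde\beta_n-\beta^\star)\sim N(0,M_n^{-1}).$$

In this twin all policies have the same value. Any failure to converge is therefore caused by the calibration rule alone, and not by estimation error or policy updates. We write $\hat\beta_n$ for the estimator constrained to a compact set with $\beta^\star$ in its interior.

### 3.3 Realizing a Flow

Let $\mathcal N$ be a compact connected Riemannian manifold without boundary, of dimension $k\ge1$, embedded in Euclidean space. Let $X$ be a smooth vector field on $\mathcal N$ with flow $\phi_t$. We write $Xf$ for the derivative of $f$ along $X$.

**Assumption 1.** $X$ has finitely many zeros, and $\mathrm{dist}(\phi_tz,\phi_tz')\le e^{|t|/4}\,\mathrm{dist}(z,z')$ for all $t,z,z'$.

The second condition always holds after multiplying $X$ by a small constant. Let $g(X)$ be the largest geometric multiplicity of a complex eigenvalue of $DX(z)$ over the zeros $z$ of $X$. If there are no zeros, set $g(X)=1$.

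Let $\alpha_c(M)$ be the action that (2) selects in regime $c$ when $M_n=M$. Let $\nu(M)$ be the stationary law of the kernel $p(\cdot\mid c,\alpha_c(M))$, when it is unique. In the time $t=\log n$, the mean dynamics are $\dot M=\Phi(M)-M$, where

$$\Phi(M)=\sum_c\nu_c(M)\,\mathcal I(c,\alpha_c(M)).$$

**Definition 2.** A regime model *realizes* $X$ if there is a smooth map $E$ from $\mathcal N$ to the positive definite matrices, with $E/\mathrm{Tr}\,E$ an embedding, such that:

- **(R1)** The functions $\nu(M)$, $\mathcal I(c,\alpha_c(M))$ and $w(c,\alpha_c(M))$ are defined and $C^1$ near $E(\mathcal N)$, and $\Phi\circ E-E=XE$.
- **(R2)** For every pilot there is a random $Z\in\mathcal N$ with $M_n-E(\phi_{\log n}Z)\to0$ almost surely.

Thus the mean dynamics contain an exact copy of the flow, and the algorithm almost surely tracks an orbit in that copy.

## 4 The Construction: An Overview

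We take $\mathcal A=\mathcal N$ and use diagonal information matrices, identified with vectors. The rule will choose the action $a$ for which $E(a)$ is closest to the current information. That action will deliver mean information $E(a)+XE(a)$, which moves $M_n$ along the flow.

### 4.1 The Score as a Nearest-Point Search

Fix integers $g,L\ge1$ and put $d=1+gL$. Index the coordinates by $0$ and by pairs $(c,j)$ with $1\le c\le g$ and $1\le j\le L$. The symbol $(c,0)$ means $0$. For positive vectors $x,y$, define

$$
R_{c,j}(x)=\frac{x_{c,j-1}}{x_{c,j}},\qquad D(x,y)=\sum_{c,j}\frac{\big(R_{c,j}(x)-R_{c,j}(y)\big)^2}{x_{c,j-1}} .
$$

With $R=R(y)$, define the vector $G(y)$ by

$$
G_0=1+\sum_{c=1}^g(1-R_{c,1}^2),\qquad G_{c,j}=2R_{c,j}-R_{c,j+1}^2\ \ (j<L),\qquad G_{c,L}=2R_{c,L}-1 .
$$

Then $G(\mathbf 1)=\mathbf 1$, and expanding the squares gives

$$
\sum_i\frac{G_i(y)}{x_i}=-D(x,y)+(\text{a function of }x\text{ alone}). \tag{3}
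$$

The left side is a trace score, so maximizing it over $y$ minimizes $D(x,y)$. Rescaling $x$ does not change the minimizers.

### 4.2 Embedding the Flow

**Lemma 2.** *Let $g=g(X)$ and $L=2k+1$. There is a smooth $h:\mathcal N\to\mathbb R^g$ such that $H=(h,Xh,\dots,X^{L-1}h)$ is an embedding.*

The remaining construction works for any $h$ and $L$ with this property. For small $\delta>0$, set $E_0=1$ and $E_{c,1}=1+\delta h_c$. These coordinates already determine $G_0(E)$. For $1\le j<L$, put

$$
E_{c,j+1}=E_{c,j}\Big[2R_{c,j}(E)-G_0(E)\,(E_{c,j}+XE_{c,j})\Big]^{-1/2}. \tag{4}
$$

Finally, let $F=E+XE$ and $b_c=G_0(E)F_{c,L}-G_{c,L}(E)$. Let $\mathbf e_c$ be the unit vector of coordinate $(c,L)$.

**Lemma 3.** *For small $\delta$, the map $E$ is a smooth embedding, and $E-\mathbf 1$, $F-\mathbf 1$ and $b_c$ are uniformly $O(\delta)$. Moreover $F_0=1$, and*

$$
G_0(E)\,F=G(E)+\sum_{c=1}^gb_c\,\mathbf e_c. \tag{5}
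$$

### 4.3 Choosing the Weights

By (5), the information we want to deliver differs from the information we want to score, up to scale, in only $g$ fixed directions. Each additional regime supplies one of them.

Take $m=g+1$ exogenous, equally likely regimes and a constant $0<\eta\le1/2$. For $1\le c\le g$, define

$$
v_c=\eta\,\mathbf e_c,\qquad v_0=-\sum_{c=1}^gv_c,\qquad 
\lambda_0=\frac1m\Big(1-\sum_{c=1}^g\frac{b_c}{\eta}\Big),\qquad \lambda_c=\lambda_0+\frac{b_c}{\eta}.
$$

Summing over all regimes, $\sum\lambda_c=1$ and $\sum\lambda_cv_c=\sum_{c\ge1}b_c\mathbf e_c$. Suppose all $\lambda_c$ are positive, as they are for fixed $\eta$ and small $\delta$. Set

$$
w(c,a)=\frac{G_0(E(a))}{m\,\lambda_c(a)},\qquad \mathcal I(c,a)=\frac{G(E(a))+v_c}{w(c,a)}. \tag{6}
$$

This model has two properties.

- **(P1)** In every regime, $a_n$ is the same minimizer of $D(M_n,E(\cdot))$. This follows from (3), since $v_c$ does not depend on $a$.
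- **(P2)** The mean information of action $a$ is $\frac1m\sum_c\mathcal I(c,a)=F(a)$. This follows from (5).

## 5 Convergence Analysis

We begin with what the rule does guarantee. For exogenous regimes, let $M^\star$ maximize the determinant among the matrices $\sum_cp(c)\int\mathcal I(c,a)\,\xi_c(da)$, where the $\xi_c$ are probability measures. Define the D-efficiency $\mathrm{eff}(M)=(\det M/\det M^\star)^{1/d}$.

**Theorem 1.**

*(a) If the regimes are exogenous and the weight ratio is at most $K$, then $\liminf_n\mathrm{eff}(M_n)\ge1/K$ almost surely. If $K=1$, then $M_n\to M^\star$ almost surely.*

*(b) If $m=1$, then $M_n/\mathrm{Tr}\,M_n$ converges, whatever the weights.*

Our main result applies as soon as both convergence hypotheses are dropped.

**Theorem 2.** *Let Assumption 1 hold, and let $K>1$. Take $g=g(X)$, $L=2k+1$ and $\eta=1/2$. For small $\delta$, model (6) has $g+1$ exogenous regimes, has weight ratio at most $K$, and realizes $X$. Furthermore:*

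*(a) For every pilot there is a random $Z\in\mathcal N$ such that, almost surely,*
$$
\mathrm{dist}(a_n,\phi_{\log n}Z)+\|M_n-E(\phi_{\log n}Z)\|=O(n^{-1/3}).
$$

*(b) For every $z\in\mathcal N$, the pilot $a_i=\phi_{\log(i+1)}z$ gives $Z\to z$ in probability as $n_0\to\infty$.*

Part (b) shows that the tracked orbit can start in any prescribed open set. The theorem has the following statistical consequences.

**Corollary 1.** *Suppose $X$ has no zeros, so that two regimes are used. Then $M_n$ almost surely fails to converge, and $\sqrt n(\hat\beta_n-\beta^\star)$ does not converge in law to any Gaussian distribution. If the flow is minimal, the set of limit points of $M_n$ is almost surely all of $E(\mathcal N)$.*

Irrational linear flows thus give tori of any dimension as limit sets. Herman (1981) constructed a minimal analytic diffeomorphism of a compact 4-manifold with positive topological entropy. Its suspension gives a two-regime twin with 12 parameters whose almost sure limit set carries a flow of positive entropy.

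Since $M_n$ is a time average of a bounded function of the data, these trajectories violate the conclusion of the ergodic theorem. Hence the stationarity assumption of Zheng et al. (2025) cannot be derived from their algorithm, even asymptotically. Their theorems, which are conditional on that assumption, are not contradicted. The estimator also remains $\sqrt n$-consistent here, by Lemma 1.

The number of regimes in Theorem 2 cannot be reduced by using more parameters, other action sets, or controlled transitions.

**Theorem 3.** *Under Assumption 1, the least number of regimes in a model that realizes $X$ is exactly $g(X)+1$.*

For example, a flow with a rest point at which $DX$ is a multiple of the identity needs $k+1$ regimes. A chaotic flow without rest points needs only two.

Control over the next regime can take the place of the weights.

**Theorem 4.** *Let Assumption 1 hold. There is a model with $g(X)+1$ regimes and $w\equiv1$, with $\mathcal I$ positive definite in regime $0$ and positive semidefinite elsewhere, that has the following property. Starting from $c_0=0$ with any pilot, there is a random $Z$ such that, almost surely,*
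$$
M_n/M_{n,0}=E(\phi_{t_n}Z)+O(n^{-1/3}),\qquad t_n=\log(nM_{n,0})=\log n+O(1).
$$

In both theorems, actions are scored by $\mathcal J$, but each regime's $\mathcal J$ accumulates at a rate that depends on the actions. This suggests a remedy. Let $B_{n,c}$ be the average of $\mathcal J(c,a_i)$ over the visits to regime $c$ before time $n$, and put $B_n=\sum_cB_{n,c}$. Once every regime has been visited, the *balanced rule* uses $B_n$ in place of $M_n$ in (2).

**Theorem 5.** *Suppose all transition probabilities are at least $\underline p>0$. Under the balanced rule, $B_n$ converges almost surely to the matrix of largest determinant of the form $\sum_c\int\mathcal J(c,a)\,\xi_c(da)$. If the maximizing family $(\xi_c)$ is unique, then $M_n$ converges almost surely to a deterministic matrix.*

## 6 An Explicit Example

Let $\mathcal N=\mathbb R/2\pi\mathbb Z$ and $X=\tau\,\partial_a$ with $\tau>0$. Rotations are isometries, so Assumption 1 holds. For $h(a)=\cos a$, the pair $(h,Xh)$ is already an embedding. We may therefore take $L=2$ and $d=3$. The construction reads

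$$
E_1=1+\delta\cos a,\qquad G_0=2-E_1^{-2},\qquad E_2=E_1\big[2/E_1-G_0(E_1+\tau E_1')\big]^{-1/2},
$$

$$
b=G_0(E_2+\tau E_2')+1-2E_1/E_2,\qquad w(1,a)=\frac{G_0}{1+b/\eta},\qquad w(0,a)=\frac{G_0}{1-b/\eta}.
$$

The proof of Theorem 2(a) uses only Lemma 3, (P1) and (P2). For small $\delta$, it gives

$$
a_n=Z+\tau\log n+O(n^{-1/3})\pmod{2\pi}\quad\text{almost surely}. \tag{7}
$$

The experiments complete one revolution whenever the sample size is multiplied by $e^{2\pi/\tau}$.

The oscillation of $M_n$ in this example has size $O(\delta)$. However, it can drive oscillations in other parameters that are as large as Theorem 1 allows.

**Theorem 6.** *For every $K>1$ and $\epsilon>0$, there is a model with two equally likely exogenous regimes and weight ratio at most $K$ with the following property. Almost surely, every number in $[1/K+\epsilon,\,1-\epsilon]$ is a limit point of $\mathrm{eff}(M_n)$.*

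Thus the bound $1/K$ is sharp, and a run that has become nearly optimal can later lose almost everything that the bound permits.

## 7 Conclusions

Value-weighted calibration has a limiting shape with one regime and is dynamically universal with two. Each further regime raises the admissible eigenvalue multiplicity at rest points by exactly one. For exogenous regimes, the sharp efficiency bound $1/K$ holds throughout. Accumulating the weighted information separately in each regime restores a concave objective.

Our constructions use continuous action sets and are asymptotic. They do not show that any particular biomanufacturing model oscillates. It remains open which dynamics are possible with a fixed finite number of actions.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Normalize $\max w=1$. For a large constant $\Lambda$, put

$$
\varrho(c,a)=\frac{e^{\Lambda^2w(c,a)/2-1}-e}{e^{\Lambda^2}-e}\in\big(0,e^{-\Lambda^2/2}\big].
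$$

The state is $s=(c,o,q)\in\mathcal C\times[-1,1]^d\times\{0,1\}$. Given $(s,a)$, draw independently

$$
c'\sim p(\cdot\mid c,a),\qquad o'=\tanh\big(\mathcal I(c,a)^{1/2}\beta+\varepsilon\big),\qquad q'\sim\mathrm{Bernoulli}(\varrho(c,a)).
$$

Here $\varepsilon$ is standard Gaussian, and $\tanh$ acts coordinatewise. The Hessian of the log-likelihood is identically $-\mathcal I(c,a)$.

Use the potential-based reward (Ng et al., 1999)
$$r(s,a)=1-\gamma+(\Lambda-1)\big(q-\gamma\varrho(c,a)\big),$$
which is nonnegative for large $\Lambda$. The function $V(s)=1+(\Lambda-1)q$ satisfies $V(s)=r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]$ for all $a$ and $\beta$. It is therefore the value function of every policy, and

$$
\hat w=2\big(1+\log(e+\varrho(e^{\Lambda^2}-e))\big)=\Lambda^2w .
$$

So (1) and (2) agree. The regimes and actions are then independent of the Gaussian noises, and the last claim is the usual law of least squares. ∎

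**Proof of Lemma 2.** Let $\mathcal P$ be the space of $\mathbb R^g$-valued polynomials on the ambient space of bounded degree. Choose the degree so that $L$-jets at any two distinct points can be prescribed independently.

We use the following observation. Suppose surjective linear maps $\mathcal P\to\mathbb R^{gL}$ depend smoothly on a parameter in a manifold of dimension $2k<gL$. The pairs consisting of a parameter and an element of its kernel form a manifold of dimension less than $\dim\mathcal P$. Hence almost every $h$ lies in none of the kernels.

If $X(z)\ne0$, choose coordinates near $z$ with $X=\partial_1$. The functionals $\partial_1^jh(z)$, $0\le j<L$, have distinct orders and so are independent. The same holds for $\partial_v\partial_1^jh(z)$ when $v\neq0$. Thus the maps $h\mapsto H(z)-H(z')$ for $z'\ne z$, and $h\mapsto dH_z(v)$ for $v\ne0$, are surjective. Both families have $2k$ parameters. For almost every $h$, therefore, $H$ is an immersion at each such $z$ and separates it from all other points.

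Almost every $h$ also separates the finitely many zeros. At a zero $z$, we have $d(X^jh)_z=dh_zA^j$ with $A=DX(z)$. Since $L\ge k$, the complexified kernel of $dH_z$ is $A$-invariant by the Cayley–Hamilton theorem. If it is nontrivial, it contains an eigenvector annihilated by $dh_z$.

Each eigenspace has dimension at most $g$, so some complex $g\times k$ matrix is injective on it. Some maximal minor of the restriction is thus a nonzero polynomial in the matrix entries, and it is nonzero for almost every real matrix. Hence $dH_z$ is injective for almost every $h$. An injective immersion of a compact manifold is an embedding. ∎

**Proof of Lemma 3.** By induction, each $E_{c,j}$ is smooth in $(\delta,z)$ for small $\delta$ and equals $1$ at $\delta=0$. This gives the $O(\delta)$ bounds. Coordinate $0$ of (5) holds because $F_0=1$. Coordinate $(c,j)$ with $j<L$ is a rearrangement of (4), and coordinate $(c,L)$ is the definition of $b_c$.

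Call $j$ the level of $E_{c,j}$. For $j<L$, equation (5) expresses $XE_{c,j}$ as a smooth function of coordinates of level at most $j+1$. Inductively, for $l<L$, $X^lE_{c,1}$ is a smooth function of coordinates of level at most $l+1$. Thus $H=\Theta\circ E$ for a smooth map $\Theta$. Since $H$ is an injective immersion, so is $E$. ∎

## Appendix B: Proof of Theorem 1

**(a)** Let $\ell_n=-\log(K\,\mathrm{eff}(M_n))$ and $\mathcal F_n=\sigma(c_i:i<n)$. By (2) and the arithmetic–geometric mean inequality,

$$
\mathbb E\big[\mathrm{Tr}(\mathcal I(c_n,a_n)M_n^{-1})\mid\mathcal F_n\big]\ge K^{-1}\mathrm{Tr}(M^\star M_n^{-1})\ge d\,e^{\ell_n}\ge d(1+\ell_n).
$$

The $M_n$ stay in a compact set of positive definite matrices, so

$$
\log\det M_{n+1}-\log\det M_n=\frac{\mathrm{Tr}(\mathcal I(c_n,a_n)M_n^{-1})-d}{n+1}+O(n^{-2}).
$$

Therefore $(n+1)\ell_{n+1}\le n\ell_n+\chi_n+O(1/n)$, with bounded martingale differences $\chi_n$. Summing gives $\limsup\ell_n\le0$ almost surely.

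The regime frequencies converge, so every limit point of $M_n$ is feasible in the problem defining $M^\star$. If $K=1$, strict concavity of $\log\det$ gives $M_n\to M^\star$.

**(b)** Let $T_n=\sum_{i<n}1/w(a_i)$ and $C_n=nM_n/T_n$. Then $C_n\in\mathrm{conv}\,\mathcal J(\mathcal A)$, and

$$C_{n+1}=C_n+(1-T_n/T_{n+1})(\mathcal J(a_n)-C_n).$$

Let $C^\star$ maximize the determinant on this convex hull, and put $\ell_n=d^{-1}\log(\det C^\star/\det C_n)\ge0$. The same calculation gives $T_{n+1}\ell_{n+1}\le T_n\ell_n+O(1/n)$. Since $T_n\asymp n$, we obtain $C_n\to C^\star$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Supporting Lemma

We use the theorem of Robbins and Siegmund (1971). Suppose $V_n,A_n,C_n\ge0$ are adapted and $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-A_n+C_n$. Then, almost surely on $\{\sum C_n<\infty\}$, $V_n$ has a finite limit and $\sum A_n<\infty$.

**Lemma 4.** *Let Assumption 1 hold, and let $\delta$ be small. Let $a_n\in\mathcal N$ be $\mathcal F_n$-measurable. Let $\Delta_n\in\mathbb R^d$ be $\mathcal F_{n+1}$-measurable, with coordinates between two positive constants. Put*
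$$T_n=\sum_{i<n}\Delta_{i,0},\qquad x_n=\frac1{T_n}\sum_{i<n}\Delta_i,\qquad t_n=\log T_n .$$
*Suppose that $\mathbb E[\Delta_n\mid\mathcal F_n]=\rho_nF(a_n)$ for scalars $\rho_n$, and that $a_n$ minimizes $D(x_n,E(\cdot))$ for $n\ge n_0$. Then there is a random $Z$ such that, almost surely,*
$$\mathrm{dist}(a_n,\phi_{t_n}Z)+|x_n-E(\phi_{t_n}Z)|=O(n^{-1/3}).$$

**Proof.** Note that $T_n\asymp n$, and that $x_n$ stays in a compact set of positive vectors in the hyperplane $\{x_0=1\}$. Since $F_0=1$, we have $\rho_n=\mathbb E[\Delta_{n,0}\mid\mathcal F_n]$.

*Step 1: A contraction inequality.* On the positive part of this hyperplane, $R$ is a diffeomorphism. Hence $D(x,y)=(x-y)^\top Q(x,y)(x-y)$, where $Q$ is smooth and is positive definite near $(\mathbf 1,\mathbf 1)$.

Let $U$ be a small closed ball about $\mathbf 1$ in the hyperplane, and let $x,y,f\in U$. In the direction $(f-x,f-y)$, the derivative of $x-y$ is $-(x-y)$, and that of $Q$ is $O(\mathrm{diam}\,U)$. For small $U$, therefore,

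$$
\partial_xD\cdot(f-x)+\partial_yD\cdot(f-y)=-2D+O(\mathrm{diam}\,U)\,|x-y|^2\le-D(x,y). \tag{8}
$$

The ball depends only on $g$ and $L$. Take $\delta$ so small that $E(\mathcal N)$ and $F(\mathcal N)$ lie in its interior.

*Step 2: Entering $U$.* Put $\bar x_n=T_n^{-1}\sum_{i<n}\Delta_{i,0}F(a_i)$, which lies in $\mathrm{conv}\,F(\mathcal N)$. The process $\Xi_n=T_n(x_n-\bar x_n)$ is a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, almost surely $|\Xi_n|\le n^{2/3}$ for all large $n$. Thus $x_n-\bar x_n=O(n^{-1/3})$, and eventually $x_n\in U$.

*Step 3: Approaching $E(\mathcal N)$.* Let $W_n=\min_aD(x_n,E(a))$. We bound $W_{n+1}$ using the competitor $a'=\phi_{\Delta_{n,0}/T_n}(a_n)$. With deterministic error constants,

$$
x_{n+1}-x_n=\frac{\Delta_n-\Delta_{n,0}x_n}{T_n}+O(n^{-2}),\qquad 
E(a')-E(a_n)=\frac{\Delta_{n,0}}{T_n}(F-E)(a_n)+O(n^{-2}).
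$$

The leading terms have conditional means $(\rho_n/T_n)(F(a_n)-x_n)$ and $(\rho_n/T_n)(F(a_n)-E(a_n))$. Taylor's theorem and (8) give, for $n\ge n_0$,

$$
\mathbb E[W_{n+1}\mid\mathcal F_n]\le(1-\rho_n/T_n)W_n+Cn^{-2}+C\,\mathbb 1\{x_n\notin U\}.
$$

This does not require a unique minimizer. The minimum is Lipschitz in $x$, so $W_{n+1}-W_n=O(1/n)$. Consequently,

$$T_{n+1}^{2/3}W_{n+1}=T_n^{2/3}\Big[W_{n+1}+\tfrac23\tfrac{\Delta_{n,0}}{T_n}W_n+O(n^{-2})\Big].$$

Combining the last two displays,

$$
\mathbb E\big[T_{n+1}^{2/3}W_{n+1}\mid\mathcal F_n\big]\le T_n^{2/3}W_n+Cn^{-4/3}+Cn^{2/3}\,\mathbb 1\{x_n\notin U\}. \tag{9}
$$

The error terms are almost surely summable by Step 2. The Robbins–Siegmund theorem shows that $T_n^{2/3}W_n$ is bounded. Hence $|x_n-E(a_n)|=O(n^{-1/3})$.

*Step 4: Tracking one orbit.* Extend $E^{-1}$ to a smooth map $\Pi$ from a tubular neighborhood of $E(\mathcal N)$ to $\mathcal N$. For large $n$, put $z_n=\Pi(\bar x_n)$. Both $\mathrm{dist}(z_n,a_n)$ and $|\bar x_n-E(z_n)|$ are $O(n^{-1/3})$. Therefore

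$$
\bar x_{n+1}-\bar x_n=\frac{\Delta_{n,0}}{T_{n+1}}\big(F(a_n)-\bar x_n\big)=(t_{n+1}-t_n)\,XE(z_n)+O(n^{-4/3}).
$$

Since $d\Pi(XE)=X$ on $E(\mathcal N)$, applying $\Pi$ gives

$$\mathrm{dist}(z_{n+1},\phi_{t_{n+1}-t_n}z_n)=O(n^{-4/3}).$$

By Assumption 1, consecutive points of the sequence $\phi_{-t_n}z_n$ are at distance $O(n^{1/4-4/3})$. These distances are summable, so the sequence has a limit $Z$. Telescoping once more,

$$
\mathrm{dist}(z_n,\phi_{t_n}Z)\le C\sum_{j\ge n}(j/n)^{1/4}j^{-4/3}=O(n^{-1/3}).\qquad∎
$$

### C.2 Proof of the Main Result

As $\delta\to0$, the weights (6) tend uniformly to $1$, and $\mathcal I(c,a)\to\mathbf 1+v_c>0$. So for small $\delta$ the model is valid and has weight ratio at most $K$.

**(a)** Take $\mathcal F_n=\sigma(c_i:i<n)$ and $\Delta_n=\mathcal I(c_n,a_n)$. By (P1), $a_n$ is $\mathcal F_n$-measurable and is the required minimizer. By (P2), Lemma 4 applies with $\rho_n=1$. Azuma's inequality gives $T_n=n+O(n^{2/3})$ almost surely. Hence $t_n-\log n$ and $M_n-x_n$ are $O(n^{-1/3})$. This proves (a) and (R2).

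For (R1), let $M$ be any positive definite matrix and put $x_i=1/(M^{-1})_{ii}$. By (3), $\alpha_c(M)$ minimizes $D(x,E(\cdot))$. At $M=E(z)$, the minimizer $z$ is unique and nondegenerate. By compactness and the implicit function theorem, the minimizer is unique and smooth in $M$ nearby. Finally, $\Phi\circ E=F$ by (P2), and $E/\mathrm{Tr}\,E$ is an embedding because $E_0=1$.

**(b)** We have $\frac{d}{ds}[sE(\phi_{\log s}z)]=F(\phi_{\log s}z)$. Comparing sums with integrals gives

$$\mathbb E M_{n_0}=E(\phi_{\log n_0}z)+O(n_0^{-1}\log n_0).$$

The pilot increments are independent and bounded. Hence $x_{n_0}-E(\phi_{\log n_0}z)$ and $t_{n_0}-\log n_0$ are $O(n_0^{-1/2})$ in $L^2$, and $\mathbb EW_{n_0}=O(1/n_0)$.

With probability tending to one, $|\Xi_n|\le n^{2/3}$ for all $n\ge n_0$, and then $x_n\in U$ for all such $n$. By (9), the process $T_n^{2/3}W_n+C\sum_{j\ge n}j^{-4/3}$, stopped on leaving $U$, is a nonnegative supermartingale. Its mean at time $n_0$ is $O(n_0^{-1/3})$, so it stays below $1$ with probability tending to one.

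On these events, Step 4 applies from $n_0$ onward with deterministic constants. It follows that $\mathrm{dist}(\phi_{t_{n_0}}Z,\phi_{t_{n_0}}z)=O_P(n_0^{-1/3})$. Assumption 1 then gives $\mathrm{dist}(Z,z)=O_P(n_0^{-1/12})$. ∎

### C.3 Proof of Corollary 1

Suppose $\phi_{\log n}Z$ converges to a point $z$, either along a sample path or in probability. Comparing the indices $n$ and $\lceil e^tn\rceil$ gives $\phi_tz=z$ for all $t\ge0$, which is impossible. So $M_n$ almost surely fails to converge, and it has no constant limit in probability.

By Lemma 1, all moments of $\sqrt n(\tilde\beta_n-\beta^\star)$ are bounded, and $\hat\beta_n=\tilde\beta_n$ with probability tending to one. The second and fourth moments of coordinate $i$ are $\mathbb EM_{n,i}^{-1}$ and $3\,\mathbb EM_{n,i}^{-2}$. A Gaussian limit would force the mean of $M_{n,i}^{-1}$ to converge and its variance to vanish. Then $M_n$ would have a constant limit in probability, a contradiction.

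For a minimal flow on a compact space, every orbit has $\omega$-limit set $\mathcal N$. Sampling at the times $\log n$ preserves this set, because their gaps tend to zero. ∎

## Appendix D: Proof of Theorem 3

### D.1 Supporting Lemma

**Lemma 5.** *Suppose $\Phi(M)=M$ and the functions in (R1) are $C^1$ near $M$. Then every eigenvalue $\zeta\notin(-\infty,-1]$ of $D\Phi(M)-\mathrm{id}$ has geometric multiplicity at most $m-1$.*

**Proof.** Replacing $\mathcal I$ by $M^{-1/2}\mathcal IM^{-1/2}$ conjugates $\Phi$ linearly. We may thus assume that $M$ is the identity matrix $I$.

The function $f_c(P)=\max_a\mathrm{Tr}(\mathcal J(c,a)P)$ is convex and positively homogeneous of degree one. Its subgradient $\mathcal J(c,\alpha_c(P^{-1}))$ is $C^1$ near $I$, so $f_c$ is $C^2$ there. With $\kappa_c(M)=\nu_c(M)/w(c,\alpha_c(M))\ge0$, we have $\Phi(M)=\sum_c\kappa_c(M)\nabla f_c(M^{-1})$. Hence

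$$
D\Phi(I)[B]=-\mathcal HB+\sum_cd\kappa_c[B]\,\nabla f_c(I),\qquad \mathcal H=\sum_c\kappa_c(I)\nabla^2f_c(I).
$$

The operator $\mathcal H$ is self-adjoint and positive semidefinite, so $\zeta+1+\mathcal H$ is invertible. Every $\zeta$-eigenvector therefore lies in

$$\mathcal V=(\zeta+1+\mathcal H)^{-1}\,\mathrm{span}_{\mathbb C}\{\nabla f_c(I):c\in\mathcal C\},$$

a space of dimension at most $m$.

Homogeneity gives $\mathcal HI=0$, and $I=\Phi(I)$ lies in the displayed span. Thus $I\in\mathcal V$. Since $\Phi$ is invariant under scaling, $I$ is an eigenvector with eigenvalue $-1\ne\zeta$. The $\zeta$-eigenspace is therefore a proper subspace of $\mathcal V$. ∎

### D.2 Proof of the Main Result

Theorem 2 gives the upper bound. Suppose a model with $m$ regimes realizes $X$.

If $z$ is a zero of $X$, then $\Phi(E(z))=E(z)$. Differentiating (R1) gives

$$\big(D\Phi(E(z))-\mathrm{id}\big)\,dE_z=dE_z\,DX(z).$$

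By Assumption 1, the eigenvalues of $DX(z)$ have real part at least $-1/4$. Since $dE_z$ is injective, Lemma 5 bounds their geometric multiplicities by $m-1$. Hence $m\ge g(X)+1$.

If $X$ has no zeros and $m=1$, then Theorem 1(b) and (R2) imply that $\phi_{\log n}Z$ converges. This is impossible, as in Section C.3. So $m\ge2=g(X)+1$. ∎

## Appendix E: Proof of Theorem 4

Use the objects of Section 4 with $\eta=1/2$. In regime $0$, action $a$ has information $G(E(a))+v_0$. It leads to regime $c\ge1$ with probability $(\eta+b_c(a))/g$, and otherwise the system stays in regime $0$. These probabilities are valid for small $\delta$. In regime $c\ge1$, every action has information $g\,\mathbf e_c$ and leads back to regime $0$.

Let $\Delta_j$ be the information collected from the $j$th visit to regime $0$ until just before the next visit. Its coordinates lie between two positive constants. If $a$ is the action at that visit, then by (5) the conditional mean of $\Delta_j$ is

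$$G(E(a))+v_0+\sum_{c\ge1}(\eta+b_c(a))\,\mathbf e_c=G_0(E(a))\,F(a).$$

By (3), actions in regime $0$ after the pilot are the required minimizers, so Lemma 4 applies. Visits are at most two steps apart. The conclusion therefore extends to all $n$, with an additional error $O(1/n)$. ∎

## Appendix F: Proof of Theorem 5

Let $B^\star$ be the maximizer, and put $\ell_n=\log\det B^\star-\log\det B_n\ge0$. Let $N_n(c)$ count the visits to $c$ before time $n$. The martingale strong law gives $\liminf N_n(c)/n\ge\underline p$ almost surely.

Once the balanced rule is in use, define

$$\Gamma_{n,c}=\max_a\mathrm{Tr}\big((\mathcal J(c,a)-B_{n,c})B_n^{-1}\big)\ge0 .$$

Concavity gives $\sum_c\Gamma_{n,c}\ge\mathrm{Tr}((B^\star-B_n)B_n^{-1})\ge\ell_n$. A visit to $c$ moves $B_{n,c}$ toward $\mathcal J(c,a_n)$ with step size $1/(N_n(c)+1)\ge1/(n+1)$. With $\mathcal F_n=\sigma(c_i,a_i:i<n)$, Taylor's theorem yields

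$$
\mathbb E[\ell_{n+1}\mid\mathcal F_n]\le\ell_n-\frac{\underline p\,\ell_n}{n+1}+\frac{C}{\min_cN_n(c)^2}.
$$

By the Robbins–Siegmund theorem, $\ell_n$ converges and $\sum\ell_n/n<\infty$. Hence $\ell_n\to0$ and $B_n\to B^\star$.

If $(\xi_c)$ is unique, compactness shows that the empirical action law in each regime converges weakly to $\xi_c$. By the martingale strong law, every limit point of the regime frequencies is stationary for the positive kernel $\int p(c'\mid c,a)\,\xi_c(da)$. This kernel has a unique stationary law $\nu$. Therefore $M_n\to\sum_c\nu_c\int\mathcal I(c,a)\,\xi_c(da)$. ∎

## Appendix G: Proof of Theorem 6

Start from the example in Section 6. Expanding in $\delta$ gives $G_0=1+2\delta h+O(\delta^2)$ and $E_2=1+\frac\delta2(7+X)h+O(\delta^2)$. Hence

$$
b=\tfrac\delta2(3+X)(7+X)h+O(\delta^2)=\delta A\cos(a-\theta)+O(\delta^2),
$$

where $A=\frac12|(3+\mathrm i\tau)(7+\mathrm i\tau)|$ and $\theta$ depends only on $\tau$.

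Fix $0<\sigma<(K-1)/(K+1)$ and take $\eta=\delta A/\sigma$. Then

$$\frac1{w(1,a)}=1+\sigma\cos(a-\theta)+O(\delta),\qquad \frac1{w(0,a)}=1-\sigma\cos(a-\theta)+O(\delta).$$

For small $\delta$, the weights are positive, their ratio is less than $K$, and (7) holds.

Append $d'$ diagonal entries to $\mathcal I(c,a)$, each equal to $2/w(1,a)$ in regime $1$ and to $\delta/w(0,a)$ in regime $0$. Their contribution to the score does not depend on $a$, so the actions are unchanged. Their mean under action $a$ is $f(a)=1+\sigma\cos(a-\theta)+O(\delta)$.

By the martingale strong law and (7), each new entry of $M_n$ is almost surely

$$
\mu_n=\frac1n\sum_{j<n}f(a_j)+o(1)=1+\sigma\,\mathrm{Re}\,\frac{e^{\mathrm i(Z+\tau\log n-\theta)}}{1+\mathrm i\tau}+O(\delta)+o(1).
$$

Here we used $\int_0^1s^{\mathrm i\tau}ds=1/(1+\mathrm i\tau)$. Thus the lower and upper limits of $\mu_n/\max f$ are

$$
\frac{1\mp\sigma/\sqrt{1+\tau^2}}{1+\sigma}+O(\delta).
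$$

All diagonal entries lie between positive constants that do not depend on $d'$. Consequently $\mathrm{eff}(M_n)-\mu_n/\max f\to0$ as $d'\to\infty$, uniformly in $n$ and in the sample path.

Now choose $\sigma$ close to $(K-1)/(K+1)$, then $\tau$ small, then $\delta$ small, and finally $d'$ large. Almost surely, $\liminf\mathrm{eff}(M_n)\le1/K+\epsilon$ and $\limsup\mathrm{eff}(M_n)\ge1-\epsilon$. Since $M_{n+1}-M_n\to0$, every intermediate value is a limit point. ∎
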